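\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\acc}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\AD}{\mathsf{AD}}
\newcommand{\res}{\mathsf{res}}
\newcommand{\ex}{\mathsf{ex}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Game of Coding: Making Sybil Nodes Useful,\\ and the Exact Price of Minimal Trust}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
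Error-correcting codes protect an outsourced computation only when the honest nodes outnumber the adversarial ones. The game of coding removes this requirement by exploiting the adversary's interest in having its reports accepted. For a scalar range test, the game is known to be Sybil resistant: extra adversarial identities do no harm. What the best decoder achieves with many nodes has remained unknown. We determine the Stackelberg equilibrium, with its leading constant, over all decoders that accept a fully honest network. There are $N$ nodes, $\ell$ of them honest, and each reports a vector in $\R^d$. We show the following. (i) Adversarial nodes can be made as useful as honest ones. For every real MDS code of dimension $K$ and every compactly supported noise density, $K$ honest nodes suffice, as $d\to\infty$, to attain the minimum mean squared error of $N$ honest nodes, with acceptance probability tending to one. Fewer than $K$ do not suffice. (ii) For repetition coding with Gaussian noise and $\ell\le N/2$, the equilibrium error is $(1+o(1))(d/N+\rho)$ for an explicit function $\rho(N,\ell,d)$. This holds in every asymptotic regime except the one where $N$, $\ell$ and $d$ all have the same order. With one honest node, the error falls like $d/N$, reaches $\sqrt{2d\ln d}$, and eventually grows like $2\ln N$, so under Gaussian noise no such decoder is Sybil resistant. (iii) One decoder, which knows neither $\ell$ nor the utilities, is optimal for all $\ell$, and to first order its equilibrium improves as honest nodes are added.
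\end{abstract}

\section{Introduction}
Redundancy allows a data collector (DC) to use computing nodes that it does not trust. In classical coding theory, however, an adversarial node contributes nothing and also cancels an honest one. If $\mH$ and $\mT$ are the sets of honest and adversarial nodes, a code of dimension $K$ corrects all errors only when $|\mH|\ge|\mT|+K$ \cite{GRS}. Coded computing inherits this margin \cite{LCC}.

Decentralized machine learning (DeML) cannot guarantee such a margin, because one participant can register many identities \cite{Douceur}. The \emph{game of coding} of Akbari Nodehi, Cadambe and Maddah-Ali \cite{GoC} relies on incentives instead. The DC commits to a rule for accepting the reports. The adversary, who is paid only upon acceptance, weighs the error it causes against the risk of rejection. In \cite{Sybil}, the same authors study $N$ scalar reports and a DC that tests their range and outputs their midrange. They prove that many adversarial nodes achieve exactly what one does. They also observe that additional honest nodes can lower the DC's utility. Later work treats two vector-valued reports \cite{Vector}, unknown utilities \cite{Unknown,Regret}, iterative learning \cite{Vista}, and attacks that depend on the data \cite{Dependent}.

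These analyses tune a threshold within a prescribed family of acceptance rules. The game over arbitrary acceptance regions is posed in \cite{GoC}, and general linear codes are listed as an open direction in \cite{Survey}. In this paper the DC may use any decoder, provided that it accepts a fully honest network. We ask three questions.
\begin{enumerate}
\item \textbf{Can adversarial nodes be made useful?} Sybil resistance says that $N-1$ adversarial nodes are no worse than one. But the DC pays for $N$ computations, and would like the accuracy of $N$ computations. We show that it can have this accuracy when the reports are long. The honest reports serve to audit the others, although the DC never learns which reports are honest.
\item \textbf{What does an unlimited supply of identities cost?} The honest noise in \cite{Sybil} is bounded, whereas sampling and sketching errors are usually modeled as Gaussian. For Gaussian noise we find the exact cost, and it grows without bound in $N$.
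\item \textbf{What is an additional honest node worth?} Our formula answers this quantitatively. It also shows that, to first order, honest nodes never hurt a DC that uses the optimal decoder.
\end{enumerate}

The closest results outside the game of coding are in robust statistics. Luo and Gao \cite{LuoGao} showed that a confidence interval for a Gaussian mean that remains valid under a constant fraction of contamination has length of order $1/\sqrt{\log N}$ even on clean data. Diakonikolas, Gao, Kane and Luo \cite{DGKL} solve the corresponding problem for vectors. To our knowledge, these results hold up to constant factors and concern a constant fraction of clean samples. They correspond to one corner of Theorem~\ref{thm:law}, which gives the leading constant and allows a single clean sample and $d\gg N$.

Several of our tools are borrowed. Our second attack combines the device of \cite{LuoGao}, which hides a shifted Gaussian inside a centered one, with a hidden direction as in \cite{DKS}. Our first attack produces a sparse spiked covariance model, which we analyze by the conditional second moment method, in the manner of \cite{Banks,PWBM,NWZ}. Our Gaussian decoder checks a form of resilience \cite{SCV}. The weakness of an adversary that cannot see the clean samples was exploited for mean testing in \cite{Canonne}. Statistical tests that force Byzantine nodes to imitate honest ones appear, for finite alphabets, in \cite{KosutTong,Byz}.

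Section~\ref{sec:model} defines the game and Section~\ref{sec:results} states the results. Sections~\ref{sec:p1}--\ref{sec:p3} prove the theorems, and the appendices prove the supporting lemmas.

\subsection{Main Contributions of This Paper}
\begin{itemize}
\item For any linear code and any compactly supported noise density, we find the equilibrium for long reports. For MDS codes, the condition $|\mH|\ge|\mT|+K$ becomes $|\mH|\ge K$, and the error equals that of a network with no adversary (Theorem~\ref{thm:codes}).
\item For Gaussian noise, we find the equilibrium error jointly in the number of nodes, the number of honest nodes and the dimension, with matching constants in the two bounds (Theorem~\ref{thm:law}). This is the main result. Its lower bound also applies to interactive protocols.
\item We give asymptotically optimal strategies for both players. Neither depends on the utility functions, and at equilibrium the acceptance probability tends to one (Theorem~\ref{thm:eq}).
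\end{itemize}

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$. The vector $\one_S$ is the indicator of $S$, and $\one=\one_{[N]}$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_1$ is the sum of the absolute entries. For a matrix $y$, we write $y_i$ for row $i$, $y^j$ for column $j$, $y_S$ for the rows in $S$, $\bar y_S$ for their average, and $\bar y=\bar y_{[N]}$. If $G$ has full column rank, then $G^+=(G^\top G)^{-1}G^\top$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. TV stands for total variation distance. The letter $C$ denotes a constant that may change from line to line.

\section{Problem Formulation}\label{sec:model}
Let $G\in\R^{N\times K}$ be a generator matrix of rank $K$. The repetition code is $G=\one$. The DC wants to estimate $u$, which is uniform on $[-M,M]^{K\times d}$. Node $i$ reports row $i$ of
\begin{equation}
y=Gu+n\in\R^{N\times d}.
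\end{equation}
The $d$ columns may be the coordinates of one vector, such as a gradient, or a batch of scalar tasks.

The honest set $\mH$ is a uniformly random subset of $[N]$ of size $\ell$, where $1\le\ell<N$. It is unknown to the DC, and $\mT=[N]\setminus\mH$. The entries of $n_\mH$ are i.i.d.\ with a public density $f$, and are independent of $u$. A strategy $g$ of the adversary specifies, for each $\mH$, an arbitrary law for $n_\mT$, which is drawn independently of $u$ and $n_\mH$. Thus the adversary knows $u$ exactly but does not see the honest reports. For $G=\one$ and $d=1$, this is the reporting model of \cite{Sybil}.

A \emph{decoder} $D$ is any measurable, possibly randomized, rule that either rejects $y$ or accepts it and outputs an estimate $\hat u$. With $\acc$ the event of acceptance, put
\begin{equation}
\PA(g,D)=\Pr(\acc),\qquad \MSE(g,D)=\E\big[\|\hat u-u\|^2\mid\acc\big].
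\end{equation}

\begin{definition}
A decoder is \emph{$\epsilon$-complete} if it accepts with probability at least $1-\epsilon$ when all $N$ nodes are honest.
\end{definition}

The DC may choose any $\epsilon$-complete decoder. All the range tests allowed in \cite{Sybil} are $0$-complete. The requirement is natural because the DC has only a lower bound on the number of honest nodes. Without it, the DC could insist on $N-\ell$ identical reports, and the system would halt as soon as one more node became honest.

We study sequences of such games with $\epsilon\to0$, and all limits are taken along the sequence. The DC moves first. Its utility is non-increasing in $\MSE$ and non-decreasing in $\PA$. The adversary then maximizes
\begin{equation}\label{eq:util}
\mathsf U_\AD(g,D)=Q_\AD\big(\MSE(g,D)/R,\ \PA(g,D)\big)
\end{equation}
over strategies with $\PA>0$. Here $R$ is the unit in which error is measured, and $Q_\AD$ is a fixed continuous function that is strictly increasing in both arguments. We assume that the adversary will not give up almost all acceptance for a logarithmic gain in error:
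\begin{equation}\label{eq:live}
\limsup_{\alpha\to0}Q_\AD\big(2+\ln(1/\alpha),\alpha\big)<Q_\AD(1,1).
\end{equation}
The examples in \cite{Sybil} use $\ln\MSE+\lambda\ln\PA$ with $\lambda>0$. These utilities satisfy \eqref{eq:live}, and for them the choice of unit is immaterial.

A sequence of strategies is a \emph{best response} if its utility is within $o(1)$ of the supremum. If the supremum is infinite, the adversary can make the error arbitrarily large, and we count the error of the decoder as infinite.

\section{Main Results}\label{sec:results}
\subsection{Fundamental Results}
Following \cite{GoC,Sybil}, we remove the utilities from the problem by considering
\[
c^D(\alpha)=\sup\{\MSE(g,D):\PA(g,D)\ge\alpha\},\qquad 0<\alpha\le1 .
\]

\begin{definition}\label{def:value}
A sequence of games has \emph{value} $R>0$ if the following hold for some $\zeta\to0$.
\begin{itemize}
\item[(A)] There are $\epsilon$-complete decoders $D^*$ with $c^{D^*}(\alpha)\le R\,(1+\zeta\ln(e/\alpha))$ for all $0<\alpha\le1$.
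\item[(B)] There are strategies $g^*$ with $\PA(g^*,D)\ge1-\zeta$ and $\MSE(g^*,D)\ge(1-\zeta)R$ for all $\epsilon$-complete $D$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:eq}
Suppose that the games have value $R$, and take $R$ as the unit in \eqref{eq:util}. Against any $\epsilon$-complete decoders, every best response has $\MSE\ge(1-o(1))R$. Against $D^*$, best responses exist, and all of them have
\[
\PA\to1,\qquad \MSE=(1+o(1))R .
\]
\end{theorem}
The proof is in Section~\ref{sec:p1}. The theorem says that $D^*$ is optimal to first order in both of the DC's criteria at once. In this sense $(\MSE,\PA)=(R,1)$ is the Stackelberg equilibrium, whatever the DC's utility is.

We first compute the value for a fixed network and long reports. Let $\Pi=I-GG^+$ be the projection onto the orthogonal complement of the code. Let $\nu\in\R^N$ have i.i.d.\ entries of density $f$, and define
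\begin{equation}
m_G=\E\big\|G^+\nu-\E[G^+\nu\mid\Pi\nu]\big\|^2 .
\end{equation}
This is the risk of the best shift-equivariant (Pitman) estimator of one column of $u$ when \emph{all} nodes are honest. It is positive because $\nu$ has a density.

\begin{theorem}\label{thm:codes}
Fix $G$, $\ell$, and a density $f$ supported in $[-\Delta,\Delta]$. Let $d\to\infty$, with $M/d\to\infty$, $\epsilon\to0$ and $\ln(1/\epsilon)=o(d)$.
\begin{enumerate}
\item If every $\ell$ rows of $G$ have rank $K$, the games have value $R=d\,m_G$.
\item If $\ell<K$, then (B) holds for every $R$ with $d=o(R)$ and $R=o(M^2/d)$. Hence the error has no bound independent of $M$.
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{sec:p2}.

\begin{remark}
For a real Reed--Solomon code, or any MDS code, $K$ honest nodes are therefore necessary and sufficient, however large the fixed number $N$ is. The same number would be needed if the DC were told who is honest.
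\end{remark}

\begin{example}
Take the network of \cite[Example~1]{Sybil}: repetition coding, $N=20$, $\ell=1$, and noise uniform on $[-1,1]$. The two scalar equilibria found there are $(\MSE,\PA)=(7.68,0.657)$ and $(4.454,0.177)$. A DC that could identify the honest report and output it would have error $1/3$. Now let the DC accept or reject a long batch as a whole. For uniform noise the Pitman estimator is the midrange, so $m_G=2/((N+1)(N+2))$. For both adversarial utilities of that example, the equilibrium error per task tends to $1/231$, and $\PA\to1$.
\end{example}

\subsection{Analytical Results}
Theorem~\ref{thm:codes} fixes $N$, but a Sybil adversary can make $N$ as large as it likes. We now let all three parameters vary. Put
\[
p=\ell/N,\qquad L=\ln(N/\ell),\qquad \psi(x)=x-\ln(1+x)\quad(x\ge0),
\]
and define
\begin{equation}\label{eq:rho}
\rho(N,\ell,d)=
\begin{cases}
\dfrac d\ell\,\psi^{-1}\!\Big(\dfrac{2\ell L}{d}\Big), & \ell\le d,\\[3mm]
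\Big(\sqrt{2\ln(N/d)}-\sqrt{2\ln(\ell/d)}\Big)^2, & \ell>d .
\end{cases}
\end{equation}

\begin{theorem}\label{thm:law}
Let $G=\one$ and $f=\phi$. Consider any sequence of games with
\[
1\le\ell\le N/2,\qquad \frac{\max(N,d)}{\min(\ell,d)}\to\infty,
\]
and with $M/(d+\ln N)\to\infty$, $\epsilon\to0$ and $\ln(1/\epsilon)=o(\ln(Nd))$. The games have value
\begin{equation}\label{eq:law}
R=\frac dN+\rho(N,\ell,d),
\end{equation}
and Algorithm~\ref{alg} can serve as $D^*$.
\end{theorem}
The proof is in Section~\ref{sec:p3}. The term $d/N$ is the error of $N$ honest nodes, so $\rho$ is the price of having only $\ell$ of them.

\begin{algorithm}[t]
\caption{An Optimal Decoder for Gaussian Noise}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} the reports $y_1,\dots,y_N\in\R^d$ and the parameter $\epsilon$.
\State For $1\le k\le N/2$, compute $T_k=\max_{|S|=k}\|\bar y_S-\bar y\|$.
\State Let $\tau_k$ be the $\big(1-\epsilon/(2k^2)\big)$-quantile of $T_k$ in a fully honest network.
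\State If $T_k\le\tau_k$ for all $k$, accept and output $\hat u=\bar y$. Otherwise reject.
\end{algorithmic}
\end{algorithm}

To read \eqref{eq:rho}, note that $\psi(x)\le\min(x,x^2/2)$ and $e^s\ge1+s+s^2/2$ for $s\ge0$ give
\begin{equation}\label{eq:psi}
\max(\sqrt{2v},v)\le\psi^{-1}(v)\le\sqrt{2v}+v .
\end{equation}
So for $\ell\le d$,
\begin{equation}\label{eq:rhob}
\max\big(2\sqrt{dL/\ell},\,2L\big)\le\rho\le2\sqrt{dL/\ell}+2L .
\end{equation}

\begin{remark}[Adversarial nodes]
In the setting of Theorem~\ref{thm:law}, $R=(1+o(1))d/N$ if and only if $N^2\ln(N/\ell)=o(d\ell)$. Thus $\ell$ honest nodes can audit about $\sqrt{d\ell}$ others, up to a logarithm, with no loss of accuracy. At the other extreme, for fixed $\ell$ and $d$ we have $R\sim2\ln N$. Hence the Sybil resistance of \cite{Sybil} does not extend to Gaussian noise for any complete decoder.
\end{remark}

\begin{remark}[Honest nodes]
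The function $\rho$ is strictly decreasing in $\ell$. Indeed, $\psi^{-1}(v)/v$ decreases in $v$, $L$ decreases in $\ell$, and $\rho(N,d,d)\ge2\ln(N/d)$. Algorithm~\ref{alg} does not depend on $\ell$. If more nodes are honest than the DC expected, it obtains the smaller value $R$ automatically, still with $\PA\to1$. The harmful effect of honest nodes observed in \cite{Sybil} is therefore absent here to first order.
\end{remark}

\begin{remark}[Interaction]
Statement (B) holds for any interactive protocol, with or without cryptography, in which the only information that honest node $i$ has about $u$ is $y_i$. The adversary draws its inputs from $g^*$ and then follows the protocol. The whole execution is then a randomized decoder applied to $y$.
\end{remark}

\begin{example}
Let $\ell=1$ and $d\to\infty$. While $\ln N=o(d)$, we have $R\sim d/N+2\sqrt{d\ln N}$. The minimum over $N$ is asymptotic to $\sqrt{2d\ln d}$, and $N=\lceil\sqrt d\,\rceil$ attains it. The error returns to $d$, the error of the honest report alone, only when $\ln N\sim\psi(1)d/2$. So the adversary needs exponentially many identities just to undo the benefit of its own participation.

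Now fix $d$ and let $N\to\infty$. If $\ell\sim N^s$ with $0<s<1$, then $R\sim2(1-\sqrt s)^2\ln N$. This is the detection boundary of the maximum test for sparse mixtures \cite{DJ}. If $p$ is constant, then $R\sim L^2/(2\ln N)$, which agrees in order with \cite{LuoGao}.
\end{example}

\begin{remark}[Scope]
The results are asymptotic, and they use exact knowledge of $f$. Theorem~\ref{thm:law} does not cover the regime where $N$, $\ell$ and $d$ all have the same order. Algorithm~\ref{alg} takes exponential time in general. For $\ell=1$ the proof uses only the test $k=1$, which takes $O(Nd)$ operations given $\tau_1$. Extra honest nodes can be regarded as part of the adversary, so this test alone is optimal for every $\ell$ when $N^2\ln N=o(d)$. We leave the value over polynomial-time decoders open. The hardness of sparse principal component detection \cite{BR} and the barrier in \cite{DGKL} suggest that it can be larger.
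\end{remark}

\section{Proof of Theorem~\ref{thm:eq}}\label{sec:p1}
By (B) and the continuity of $Q_\AD$, any best response $g$ to $\epsilon$-complete decoders $D$ satisfies
\begin{equation}\label{eq:br}
\mathsf U_\AD(g,D)\ge Q_\AD(1-\zeta,1-\zeta)-o(1)=Q_\AD(1,1)-o(1).
\end{equation}
Since $\PA\le1$, strict monotonicity in the first argument gives $\MSE\ge(1-o(1))R$.

Against $D^*$, a strategy with $\PA=\alpha$ has utility at most $Q_\AD(1+\zeta\ln(e/\alpha),\alpha)$ by (A). Once $\zeta\le1$, this is bounded above by \eqref{eq:live}, so best responses exist. Suppose that $\PA\to\alpha_0<1$ along a subsequence of best responses. If $\alpha_0>0$, the upper limit of the utility is at most $Q_\AD(1,\alpha_0)<Q_\AD(1,1)$. If $\alpha_0=0$, it is below $Q_\AD(1,1)$ by \eqref{eq:live}. Both contradict \eqref{eq:br}. Hence $\PA\to1$, and (A) gives $\MSE\le(1+o(1))R$. \qed

\section{Proof of Theorem~\ref{thm:codes}}\label{sec:p2}
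We begin with sufficient conditions for (A) and (B). They are used again for Theorem~\ref{thm:law}, and are proved in Appendices~\ref{app:tail} and~\ref{app:conv}.

\begin{lemma}\label{lem:tail}
Let $0<\zeta\le1$. Suppose that for every fixed $\mH$, every fixed value of $n_\mT$, and all $x\ge0$,
\[
\Pr\Big(\acc\ \text{and}\ \|\hat u-u\|>\sqrt R\,(1+\zeta+\zeta\sqrt x)\Big)\le2e^{-x}.
\]
Then $c^D(\alpha)\le R\,(1+16\zeta\ln(e/\alpha))$ for all $0<\alpha\le1$.
\end{lemma}

We call $\Pi y=\Pi n$ the \emph{syndrome}.

\begin{lemma}\label{lem:conv}
Suppose that under a strategy $g$, the law of $n$ is within $o(1)$ in TV of the law of an array $n^\circ$. Put $W=\Pi n^\circ$ and $X=G^+n^\circ-h(W)$ for some measurable $h$. Assume that for some $R'>0$:
\begin{enumerate}
\item[(a)] the law of $W$ is within $o(1)$ in TV of the law of the syndrome of a fully honest network;
\item[(b)] $\E\big|\|X\|^2-R'\big|=o(R')$;
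\item[(c)] $\E\|\E[X\mid W]\|=o(\sqrt{R'})$;
\item[(d)] $\E\|G^+n^\circ\|_1=o(M)$, and the same holds for fully honest noise.
\end{enumerate}
Then $\PA(g,D)\ge1-o(1)$ and $\MSE(g,D)\ge(1-o(1))R'$, uniformly over $\epsilon$-complete $D$.
\end{lemma}

\subsection{Proof of (A) in Part 1}
For each candidate honest set, the DC computes an estimate of its own squared error. For the true honest set, this estimate will be unbiased whatever the adversary does.

Fix a small $\kappa>0$. For a polynomial map $P:\R^N\to\R^K$, put
\[
F(v)=\|G^+v-P(\Pi v)\|^2,\qquad v\in\R^N .
\]
Since $\Pi\nu$ is bounded, polynomials are dense in the $L^2$ space of its law. So we can choose $P$ with $\E F(\nu)\le m_G+\kappa$. The DC estimates column $j$ by $\hat u^j=G^+y^j-P(\Pi y^j)$. Then $\|\hat u-u\|^2=\sum_jF(n^j)$.

Let $S\subset[N]$ have size $\ell$, so that $G_S$ has rank $K$. Put $B_S=G_{S^c}(G_S)^+$ and
\[
\res_S(v)=v_{S^c}-B_Sv_S .
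\]
This linear map vanishes on the code, so $\res_S(y^j)=\res_S(n^j)$. For $z\in\R^{S^c}$, let $(\nu_S,z)$ be the vector equal to $\nu_S$ on $S$ and to $z$ elsewhere. We claim that some polynomial $q_S$ satisfies
\begin{equation}\label{eq:unbiased}
\E\,q_S(z-B_S\nu_S)=\E\,F(\nu_S,z)\qquad\text{for all }z\in\R^{S^c}.
\end{equation}
The right side is a polynomial in $z$. The operator $q\mapsto\E\,q(\cdot-B_S\nu_S)$ is the identity plus an operator that strictly lowers the degree. It is therefore invertible on the polynomials of degree at most $\deg F$, which proves the claim.

Let $C_0$ be the maximum of $\|\res_S(v)\|$ over all $S$ and all $v\in[-\Delta,\Delta]^N$. The DC accepts if and only if, for every $S$ of size $\ell$,
\begin{equation}\label{eq:test}
\max_j\|\res_S(y^j)\|\le C_0\qquad\text{and}\qquad \frac1d\sum_{j=1}^dq_S(\res_S(y^j))\le m_G+2\kappa .
\end{equation}
In the rest of this subsection, constants may depend on $G$, $f$, $\ell$ and $\kappa$, but not on $d$.

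In a fully honest network the first test is always passed. The terms of the second are i.i.d.\ and bounded, and by \eqref{eq:unbiased} their mean is $\E F(\nu)\le m_G+\kappa$. By Hoeffding's inequality \cite{Hoeffding}, the rejection probability is at most $2^Ne^{-d/C}$. This is below $\epsilon$ for large $d$.

Now fix $\mH$ and $n_\mT$. The vectors $B_\mH n_\mH^j$ are bounded. So unless every column of $n_\mT$ is bounded by a constant, the first test with $S=\mH$ fails with probability one. In the remaining case, the variables $F(n^j)-q_\mH(\res_\mH(n^j))$ are independent and bounded by a constant, and they have mean zero by \eqref{eq:unbiased}. Their sum exceeds $C\sqrt{dx}$ with probability at most $e^{-x}$. Outside this event, acceptance implies
\[
\|\hat u-u\|^2\le d(m_G+2\kappa)+C\sqrt{dx}.
\]
For large $d$, Lemma~\ref{lem:tail} therefore applies with $R=d\,m_G$ and $\zeta=2\kappa/m_G$. Letting $\kappa\to0$ sufficiently slowly with $d$ proves (A).

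\subsection{Proof of (B) in Parts 1 and 2}
Let $h$ apply the function $w\mapsto\E[G^+\nu\mid\Pi\nu=w]$ to each column. For part 1, the adversary draws honest noise for all its nodes. We apply Lemma~\ref{lem:conv} with $n^\circ=n$ and $R'=d\,m_G$. Condition (a) is immediate, (b) is the law of large numbers, and (c) holds because $\E[X\mid W]=0$. Condition (d) follows from $d=o(M)$.

For part 2, the adversary chooses $z\in\R^{K\times d}$ with $G_\mH z=0$ and $\|z\|^2=R$, which is possible because $\ell<K$. It draws honest noise and adds $\pm Gz$, with a uniformly random sign. This changes no honest row and leaves the syndrome unchanged. Again $\E[X\mid W]=0$. Moreover $\|X\|=\sqrt R+O(\sqrt d)$ and $\|G^+n\|_1=O(\sqrt{dR})=o(M)$. Lemma~\ref{lem:conv} applies with $R'=R$. \qed

\section{Proof of Theorem~\ref{thm:law}}\label{sec:p3}
Here $G^+n=\bar n$, and the syndrome has rows $n_i-\bar n$. When $\ell\ge d$, we write
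\[
a=\sqrt{2\ln(N/d)},\qquad b=\sqrt{2\ln(\ell/d)} ,
\]
so that
\begin{equation}\label{eq:ab}
a-b=\frac{2L}{a+b}\ge\frac{\ln2}{a},\qquad \frac dN=e^{-a^2/2}.
\end{equation}
Statements (A) and (B) say that the least admissible $\zeta$ tends to zero. It is enough to prove this along some subsequence of every subsequence, so we pass to subsequences freely. There are three cases.
\begin{itemize}
\item \textbf{Case 1:} $\ell\le d$ and $L$ is bounded. Then $d/N\to\infty$, and $\rho=o(d/N)$ by \eqref{eq:rhob}.
\item \textbf{Case 2:} $\ell\le d$ and $L\to\infty$.
\item \textbf{Case 3:} $\ell>d$. Then $a\to\infty$, and $d/N=o(\rho)$ by \eqref{eq:ab}.
\end{itemize}
The theorem follows from three claims. In the last two, $\eta\in(0,1)$ is fixed and arbitrary.

\begin{claim}\label{cl:dec}
Algorithm~\ref{alg} is $\epsilon$-complete and satisfies (A).
\end{claim}

\begin{claim}\label{cl:few}
If $L\to\infty$ and $\ell/d\to0$, some strategy satisfies the hypotheses of Lemma~\ref{lem:conv} with $R'=d/N+(1-p)(1-\eta)\rho$.
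\end{claim}

\begin{claim}\label{cl:many}
If $d\le\ell\le N/2$ and $N/d\to\infty$, some strategy satisfies the hypotheses of Lemma~\ref{lem:conv} with $R'=(1-\eta)^2(a-b)^2$.
\end{claim}

All the attacks use $h=0$ and have $R'=O(d+\ln N)$. Since $\|v\|_1\le\sqrt d\,\|v\|$, condition (d) then follows from (b) and the assumption on $M$.

We deduce (B) from the claims. In Case 1, the adversary draws honest noise. Then $\bar n\sim\mathcal N(0,I_d/N)$ is independent of the syndrome and $d\to\infty$, so Lemma~\ref{lem:conv} applies with $R'=d/N\sim R$. Case 2 with $\ell/d\to0$ is covered by Claim~\ref{cl:few}, and Case 3 by Claim~\ref{cl:many}.

It remains to treat Case 2 with $\ell/d$ bounded below. Here $d\le N/2$ eventually, and $R\sim2L\sim2\ln(N/d)$ by \eqref{eq:rhob}. The adversary gives honest noise to $d-\ell$ of its nodes, chosen uniformly. It then uses Claim~\ref{cl:many} with $d$ in place of $\ell$, which gives $R'=2(1-\eta)^2\ln(N/d)$. Since $\eta$ is arbitrary, (B) holds in all cases.

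We use four standard facts.
\begin{itemize}
\item[(F1)] An $s$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $s\sqrt{2x}$ with probability at most $e^{-x}$ \cite{BLM}.
\item[(F2)] The Chernoff bound gives $\Pr(\chi^2_d\ge d(1+\beta))\le e^{-d\psi(\beta)/2}$. Each of the events $\chi_d^2\le d-2\sqrt{dx}$ and $\chi_d^2\ge d+2\sqrt{dx}+2x$ has probability at most $e^{-x}$ \cite{LM}.
\item[(F3)] Let $\Xi\in\R^{N\times d}$ and $\xi\in\R^N$ be standard Gaussian, and let $v$ range over a finite set of vectors of norm $s$. Then $\E\max_v\|\Xi^\top v\|\le s\sqrt d+\E\max_v\ip\xi v$ (the Chevet--Gordon inequality \cite{Gordon}).
\item[(F4)] If $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $rI$, and $F,F'\ge0$, then $\E F(Z)F'(Z')\le\|F(Z)\|_{L^{1+|r|}}\|F'(Z')\|_{L^{1+|r|}}$ (hypercontractivity \cite{Nelson}).
\end{itemize}

\subsection{Proof of Claim~\ref{cl:dec}}
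Completeness follows from $\sum_k1/(2k^2)<1$. The error of the decoder is $\hat u-u=\bar n$. Fix $\mH$ and $n_\mT$, and write
\[
\bar n=p\,\bar n_\mH+z,\qquad z=\frac1N\sum_{i\in\mT}n_i .
\]
Here $z$ is deterministic and $\bar n_\mH\sim\mathcal N(0,I_d/\ell)$. We verify the hypothesis of Lemma~\ref{lem:tail} with some $\zeta\to0$ that does not depend on $z$. Put $\gamma_k=\ln(2k^2/\epsilon)$. Concavity in $k$ gives
\begin{equation}\label{eq:ent}
k\ln(N/k)\ge\tfrac12\ln N\qquad(1\le k\le N/2).
\end{equation}

\emph{Cases 1 and 2.} We use only the test $k=\ell$. In a fully honest network, $\bar y_S-\bar y\sim\mathcal N(0,\frac{1-p}\ell I_d)$ for each $S$ of size $\ell$. There are at most $e^{\ell(L+1)}$ such sets, so (F2) gives
\begin{equation}\label{eq:tau1}
\tau_\ell^2\le\frac{(1-p)d(1+\beta_1)}\ell,\qquad \beta_1=\psi^{-1}\Big(\frac{2(\ell L+\ell+\gamma_\ell)}d\Big).
\end{equation}
Let $R_1=d/N+d\beta_1/\ell$, so that $R_1\ge R$. We check that $R_1\sim R$.
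\begin{itemize}
\item If $d\ge N^3$, then \eqref{eq:psi} gives $d\beta_1/\ell=O(\sqrt{d\ln d})=o(d/N)$.
\item If $d<N^3$, then $\ell+\gamma_\ell=O(\ell)+o(\ln N)$. In Case 1 this is $O(N)$, so $d\beta_1/\ell=O(\sqrt{d/N})=o(d/N)$. In Case 2 it is $o(\ell L)$ by \eqref{eq:ent}, so the concavity of $\psi^{-1}$ gives $d\beta_1/\ell\le(1+o(1))\rho$.
\end{itemize}

Expanding the square of $\bar y_\mH-\bar y=\bar n_\mH-\bar n$ gives the identity
\begin{equation}\label{eq:id}
\|\bar n\|^2=\|\bar y_\mH-\bar y\|^2-(1-2p)\|\bar n_\mH\|^2+2\ip{\bar n_\mH}z .
\end{equation}
Outside an event of probability $2e^{-x}$,
\[
\ell\|\bar n_\mH\|^2\ge d-2\sqrt{dx},\qquad \ip{\bar n_\mH}z\le\|z\|\sqrt{2x/\ell}.
\]
If $\ip{\bar n_\mH}z\ge0$, then $\|z\|\le\|\bar n\|$. So whatever its sign, $\ip{\bar n_\mH}z\le\|\bar n\|\sqrt{2x/\ell}$. On acceptance, \eqref{eq:tau1}, \eqref{eq:id} and $p\le1/2$ now give
\[
\|\bar n\|^2\le R_1+\frac{2\sqrt{dx}}\ell+2\|\bar n\|\sqrt{\frac{2x}\ell}.
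\]
Solving this quadratic inequality yields
\[
\|\bar n\|\le\sqrt{R_1}+\sqrt{Rx}\,\Big(\frac{\sqrt d}{\ell R}+\sqrt{\frac8{\ell R}}\Big).
\]
By \eqref{eq:rhob}, $\ell R/\sqrt d\ge p\sqrt d+2\sqrt{\ell L}$, which tends to infinity in both cases. So the bracket tends to zero, as required.

\emph{Case 3.} Here the decisive test concerns only the most extreme honest reports. Let $\mu(m,k)$ be the expected average of the $k$ largest among $m$ independent standard normals. The following lemma is proved in Appendix~\ref{app:order}.

\begin{lemma}\label{lem:order}
For $k\le m$, we have $0\le\mu(m,k)\le\sqrt{2\ln(m/k)}$. If $\ell/k\to\infty$ and $N\ge\ell$, then
\[
\mu(N,k)-\mu(\ell,k)\le(1+o(1))\Big(\sqrt{2\ln(N/k)}-\sqrt{2\ln(\ell/k)}\Big).
\]
\end{lemma}

Take $k=d$ if $b\le a/2$, and $k=\lceil da^4\rceil$ otherwise. Since $\ell=de^{b^2/2}$, eventually $k\le\ell$. By \eqref{eq:ab}, both choices give $k\rho\ge da^2/4$. Also $da^2\ge\ln N$ by \eqref{eq:ent}, and $\gamma_k=o(\ln N)+O(\ln(da))$. Hence
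\begin{equation}\label{eq:small}
d+\gamma_k=o(k\rho).
\end{equation}
Next,
\begin{equation}\label{eq:mu}
\mu(N,k)-\mu(\ell,k)\le(1+o(1))\sqrt\rho .
\end{equation}
Indeed, if $b$ is bounded, then $k=d$ and the left side is at most $a\sim\sqrt\rho$. If $b\to\infty$, then $\ln(k/d)=o(b^2)$ and $\ell/k\to\infty$. The second bound of Lemma~\ref{lem:order} then equals $(1+o(1))\,2L/(a+b)$, which is $(1+o(1))\sqrt\rho$.

The vectors $\one_S/k-\one/N$ with $|S|=k$ have a common norm, which is at most $k^{-1/2}$. So (F3) and (F1) give
\begin{equation}\label{eq:tau2}
\tau_k\le\mu(N,k)+\frac{\sqrt d+\sqrt{2\gamma_k}}{\sqrt k}.
\end{equation}
Let $\theta$ be a unit vector with $\ip\theta z=-\|z\|$. Let $S$ consist of the $k$ honest nodes with the largest values of $\ip\theta{n_i}$, and put $V=\ip\theta{\bar n_S}$. On acceptance,
\[
\tau_k\ge\ip\theta{\bar n_S-\bar n}\ge V+\|z\|-p\|\bar n_\mH\| .
\]
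Therefore $\|\bar n\|\le\|z\|+p\|\bar n_\mH\|\le\tau_k-V+\|\bar n_\mH\|$. Since $\theta$ is deterministic, (F1) shows that outside an event of probability $2e^{-x}$,
\[
V\ge\mu(\ell,k)-\sqrt{2x/k},\qquad \|\bar n_\mH\|\le(\sqrt d+\sqrt{2x})/\sqrt k .
\]
Combining these bounds with \eqref{eq:tau2}, we get
\[
\|\bar n\|\le\mu(N,k)-\mu(\ell,k)+\frac{2\sqrt d+\sqrt{2\gamma_k}+2\sqrt{2x}}{\sqrt k}.
\]
By \eqref{eq:small} and \eqref{eq:mu}, this is the hypothesis of Lemma~\ref{lem:tail} with $\zeta\to0$. \qed

\subsection{Proof of Claim~\ref{cl:few}}
An attack must avoid detection, and it must also hide the direction of its bias. The next lemma, proved in Appendix~\ref{app:second}, gives both properties.

\begin{lemma}\label{lem:second}
Suppose that given a latent variable $J$, an observation $Y$ has density $\Lambda_J$ with respect to a probability measure $P_0$. Let $E_J$ be sets with $\Pr(Y\in E_J)\to1$, and put $F_J=\Lambda_J\one_{E_J}$. Let $\Theta_J=\Theta_J(Y)$ be vectors with $\E\|\Theta_J\|^2\le1$. Write $\E_0$ for expectation under $P_0$, and let $J'$ be an independent copy of $J$. If
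\begin{equation}\label{eq:second}
\E_{J,J'}\E_0[F_JF_{J'}]\le1+o(1),\qquad \E_{J,J'}\E_0\big[F_JF_{J'}|\ip{\Theta_J}{\Theta_{J'}}|\big]\to0,
\end{equation}
then the law of $Y$ is within $o(1)$ of $P_0$ in TV, and $\E\|\E[\Theta_J\mid Y]\|\to0$.
\end{lemma}

\emph{The attack.} Put $\beta=(1-\eta)\psi^{-1}(2\ell L/d)$. By the convexity of $\psi$ and by \eqref{eq:psi}, once $L\ge1$,
\begin{equation}\label{eq:beta}
\tfrac d2\psi(\beta)\le(1-\eta)\ell L,\qquad \beta\le2\sqrt{\ell L/d}+2\ell L/d\le4L\sqrt{\ell/d}.
\end{equation}
The adversary draws one vector $\delta\sim\mathcal N\big(0,\frac\beta{\ell(1-p)}I_d\big)$. Each of its nodes uses $\delta$ plus fresh honest noise. We take $n^\circ=n$. Then $\bar n\sim\mathcal N(0,(R'/d)I_d)$, and (b) holds because $d\to\infty$.

Define the unit vector $s_\mH=(\one_\mH-p\one)/\sqrt{\ell(1-p)}$. Under the fully honest law $P_0$, the columns of the syndrome $W$ are independent standard Gaussians on $\one^\perp$. Under the attack, given $\mH$, they are independent centered Gaussians on $\one^\perp$ with covariance $I+\beta s_\mH s_\mH^\top$. The likelihood ratio is $\Lambda_\mH=\Gamma_\beta(Z_\mH)$, where
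\[
Z_\mH=W^\top s_\mH,\qquad \Gamma_\beta(v)=(1+\beta)^{-d/2}\exp\Big(\frac{\beta\|v\|^2}{2(1+\beta)}\Big).
\]
Put $\Theta_\mH=Z_\mH/\sqrt{d(1+\beta)}$, so that $\E\|\Theta_\mH\|^2=1$. Given $\mH$, the pair $(\bar n,W)$ is jointly Gaussian with i.i.d.\ columns, and $\bar n$ is uncorrelated with the part of $W$ orthogonal to $s_\mH$. So $\E[\bar n\mid\mH,W]=\kappa\Theta_\mH$ for a deterministic scalar $\kappa$, and $\kappa^2\le R'$ by Jensen's inequality.

Conditions (a) and (c) thus follow from Lemma~\ref{lem:second} with $J=\mH$ and $Y=W$, once we verify \eqref{eq:second}. For two independent sets $\mH,\mH'$, write
\[
I=\mH\cap\mH',\qquad k=|I|,\qquad x=\frac k\ell,\qquad r=\ip{s_\mH}{s_{\mH'}}=\frac{x-p}{1-p}.
\]
Put $x_*=L^{-3}$. Eventually $p=e^{-L}\le x_*$.

\emph{Small overlaps, $x\le x_*$.} Here we need no truncation. We have $|r|\le2x_*$ and $\beta\le4L$, so $(1+\beta)|r|\to0$ uniformly. A Gaussian integral and \eqref{eq:beta} give
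\begin{equation}\label{eq:ll}
\E_0[\Lambda_\mH\Lambda_{\mH'}]=(1-\beta^2r^2)^{-d/2}\le e^{d\beta^2r^2}\le\exp\big(64L^2\ell(x-p)^2\big).
\end{equation}
The hypergeometric variable $k$ obeys the binomial Chernoff bounds \cite{Hoeffding}. For $q,p\le x_*$, the binary relative entropy of $q$ with respect to $p$ is at least $(q-p)^2/(2x_*)$. Hence $V=\ell(x-p)^2\one\{x\le x_*\}$ satisfies $\Pr(V>v)\le2e^{-v/(2x_*)}$. It follows that
\[
\E e^{64L^2V}\le1+O(L^2x_*)=1+o(1).
\]
So small overlaps contribute at most $1+o(1)$ to the first expression in \eqref{eq:second}.

For the second expression, normalize $\Lambda_\mH\Lambda_{\mH'}\,dP_0$ to a probability measure. Under this measure, the $d$ coordinate pairs of $(Z_\mH,Z_{\mH'})$ are i.i.d.\ centered Gaussians, with
\[
\text{variance }\ \frac{(1+\beta)(1+\beta r^2)}{1-\beta^2r^2}\qquad\text{and covariance }\ \frac{(1+\beta)^2r}{1-\beta^2r^2}.
\]
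The mean of $|\ip{\Theta_\mH}{\Theta_{\mH'}}|$ is then $O((1+\beta)|r|+d^{-1/2})=o(1)$. So small overlaps contribute $o(1)$ to the second expression.

\emph{Large overlaps, $x>x_*$.} Here $0<r\le x\le1$. Let $\mathcal V_\mH$ be the span of $s_\mH$ and the zero-sum vectors supported on $\mH$. Let $\mathcal F_\mH$ be the $\sigma$-field generated by the projections of the columns of $W$ onto $\mathcal V_\mH$. The projection of $s_{\mH'}$ onto $\mathcal V_\mH$ is
\[
t_I=r\,s_\mH+\frac{\one_I-x\one_\mH}{\sqrt{\ell(1-p)}},
\]
which depends on $\mH'$ only through $I$. Its squared norm is $\sigma=r^2+(1-r)x$, so $r\le\sigma\le x$. The conditional expectation of a likelihood ratio is the likelihood ratio of the marginal. Therefore
\[
\E_0[\Lambda_{\mH'}\mid\mathcal F_\mH]=\Gamma_{\beta\sigma}(U_I),\qquad U_I=W^\top t_I/\sqrt\sigma .
\]
Define $E_\mH\in\mathcal F_\mH$ as the event that $\|\Theta_\mH\|\le2$ and
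\[
\Gamma_{\beta\sigma}(U_I)\le e^{(1-\eta/2)|I|L}\qquad\text{for every }I\subseteq\mH\text{ with }|I|>x_*\ell .
\]

We check that $E_\mH$ has probability $1-o(1)$ under the attack. Given $\mH$, the coordinates of $U_I$ are i.i.d.\ centered Gaussians of variance $1+\beta r^2/\sigma\le1+\beta\sigma$. So $\ln\Gamma_{\beta\sigma}(U_I)$ is stochastically dominated by
\[
\tfrac d2\psi(\beta\sigma)+\tfrac{\beta\sigma}2(\chi_d^2-d).
\]
The first term is at most $\frac d2x\psi(\beta)\le(1-\eta)kL$. Put $\omega=\min(L,d/\ell)^{1/2}$, which tends to infinity. By (F2), $\chi^2_d-d\le4\sqrt{d\omega\ell}$ except with probability $e^{-\omega\ell}$. By \eqref{eq:beta}, the second term is then at most
\[
2\beta k\sqrt{\omega d/\ell}\le4k\big(\sqrt{\omega L}+L\sqrt{\omega\ell/d}\big)=o(kL).
\]
A union bound over $I$ costs $2^\ell e^{-\omega\ell}\to0$. Also $\Pr(\|\Theta_\mH\|>2)\to0$. Hence $\Pr(W\in E_\mH)\to1$.

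The function $F_\mH=\Lambda_\mH\one_{E_\mH}$ is $\mathcal F_\mH$-measurable, so
\[
\E_0[F_\mH F_{\mH'}]\le\E_0\big[F_\mH\,\Gamma_{\beta\sigma}(U_I)\big]\le e^{(1-\eta/2)kL}.
\]
An overlap of size $k>x_*\ell$ has probability at most $\binom\ell kp^k\le(eL^3e^{-L})^k$. So large overlaps contribute at most
\[
\sum_{k\ge1}\big(eL^3e^{-\eta L/2}\big)^k=o(1)
\]
to the first expression in \eqref{eq:second}, and at most four times as much to the second. This proves \eqref{eq:second}. \qed

\subsection{Proof of Claim~\ref{cl:many}}
When there are many honest nodes, a plain shift can leave them visible as a bump in the distribution of the reports. The adversary therefore leaves room for them in its own distribution.

\emph{The attack.} Put
\[
\delta=(1-\eta)(a-b),\qquad q=p^{1-\eta^2/8},\qquad x_0=\delta+b+\eta a/2,\qquad \kappa=e^{-\eta^2a^2/16}.
\]
Then $x_0\le2a$, and $\kappa a^j\to0$ for each fixed $j$. Define a number $w$ and even probability densities $\pi$ and $\tilde\phi$ by
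\[
w\,\pi(x)=q\,\phi(|x|-\delta)\,\one\{|x|>x_0\},\qquad \tilde\phi=(1-w)\phi+w\pi .
\]
Using $2\bar\Phi(s)\le e^{-s^2/2}$ and $L\le a^2/2$, we get
\begin{equation}\label{eq:w}
Nw=2Nq\,\bar\Phi(b+\eta a/2)\le\ell\,e^{\eta^2L/8-b^2/2-\eta^2a^2/8}\le d\kappa .
\end{equation}
In particular $w\to0$. Since $\bar\Phi(v+s)\le e^{-s^2/2}\bar\Phi(v)$ for $v,s\ge0$, a variable $\xi$ of density $\pi$ satisfies
\begin{equation}\label{eq:pitail}
\Pr(|\xi|>2a+s)\le e^{-s^2/2}\qquad(s\ge0).
\end{equation}

Eventually $\tilde\phi(x)\ge q\phi(x-\delta)$ for all $x$. For $x>x_0$, this holds by definition. For $x\le x_0$, note that
\[
\delta(x_0-\delta/2)\le(1-\eta)(a-b)\cdot(1+\eta)\frac{a+b}2=(1-\eta^2)L .
\]
Hence $q\phi(x-\delta)/\phi(x)\le e^{-7\eta^2L/8}\le2^{-7\eta^2/8}$, which is eventually below $1-w$.

For a unit vector $\theta\in\R^d$, let $P_\theta$ be the law of a vector whose component along $\theta$ has density $\tilde\phi$, and whose orthogonal component is an independent standard Gaussian. By the inequality just proved,
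\[
P_\theta=q\,\mathcal N(\delta\theta,I_d)+(1-q)P'_\theta
\]
for a probability measure $P'_\theta$.

The adversary draws $\theta$ uniformly from the sphere, and independently draws $\ell'\sim\mathrm{Bin}(N,q)$. It gives honest noise to $\max(\ell'-\ell,0)$ of its nodes, chosen uniformly. Each remaining adversarial node uses the noise $Y_i-\delta\theta$, with independent $Y_i\sim P'_\theta$.

Let $n^\circ$ have rows $Y_i-\delta\theta$, where now all of $Y_1,\dots,Y_N$ are i.i.d.\ from $P_\theta$ given $\theta$. In $n^\circ$, a uniformly random set of $\mathrm{Bin}(N,q)$ rows carries honest noise. Since $\mH$ is uniform, we can couple the two arrays so that $n=n^\circ$ whenever $\ell'\ge\ell$. We have $Nq=\ell e^{\eta^2L/8}\ge\max(2^{\eta^2/8}\ell,\,N^{\eta^2/8})$. So $\Pr(\ell'<\ell)\to0$ by Chebyshev's inequality.

In Lemma~\ref{lem:conv} we now have $X=\bar Y-\delta\theta$, $W=\Pi Y$ and $R'=\delta^2$. Since $\tilde\phi$ is even, \eqref{eq:ab}, \eqref{eq:w} and \eqref{eq:pitail} give
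\[
\E\|\bar Y\|^2\le(d+Cwa^2)/N=o(\delta^2).
\]
This proves (b). Let $P_0$ now be the standard Gaussian law on $\R^{N\times d}$. As $W$ is a function of $Y$, conditions (a) and (c) will follow from
\begin{equation}\label{eq:goal}
\mathrm{TV}(\text{law of }Y,\,P_0)\to0,\qquad \E\|\E[\theta\mid Y]\|\to0 .
\end{equation}

If $d\le a^7$, then $Nw\to0$ by \eqref{eq:w}. For each $\theta$, the conditional law of $Y$ is within $Nw$ of $P_0$ in TV, and \eqref{eq:goal} follows. From now on assume $d>a^7$. We apply Lemma~\ref{lem:second} with $J=\Theta_J=\theta$ and
\[
\Lambda_\theta=\prod_{i=1}^N\frac{\tilde\phi}\phi(\ip\theta{Y_i}),\qquad E_\theta=\{\Lambda_\theta\le e^{dr_0/8}\},\qquad r_0=a^{-3}.
\]

\emph{The truncation.} We have $w\pi(x)/\phi(x)\le e^{\delta|x|}$ and $\delta\le a$. So
\[
\E(\ln\Lambda_\theta)_+\le N\!\int(\phi+w\pi)\ln\Big(1+\frac{w\pi}\phi\Big)\le Nw\big(1+\ln2+\delta\,\E|\xi|\big)\le Cd\kappa a^2 .
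\]
By Markov's inequality, $\Pr(Y\notin E_\theta)\le C\kappa a^5\to0$.

For independent $\theta,\theta'$, put $r=\ip\theta{\theta'}$. Its even moments satisfy $\E r^{2j}\le(2j-1)!!/d^j$, so
\begin{equation}\label{eq:sphere}
\E e^{sdr^2}\le(1-2s)^{-1/2}\qquad(0\le s<1/2).
\end{equation}

\emph{Large overlaps, $|r|>r_0$.} The function $F_\theta$ depends only on $Y\theta$. Under $P_0$, the vectors $Y\theta$ and $Y\theta'$ are standard Gaussian with cross-covariance $rI$. Since $\E_0F_\theta^{1+|r|}\le e^{|r|dr_0/8}$, (F4) gives
\[
\E_0[F_\theta F_{\theta'}]\le e^{|r|dr_0/4}\le e^{dr^2/4}.
\]
By \eqref{eq:sphere}, the contribution to either expression in \eqref{eq:second} is at most
\[
e^{-dr_0^2/8}\,\E e^{3dr^2/8}\le2e^{-a/8}\to0 .
\]

\emph{Small overlaps, $|r|\le r_0$.} The density of two standard normals with correlation $r$, relative to two independent ones, is
\[
\mathcal K_r(x,x')=\frac1{\sqrt{1-r^2}}\exp\Big(\frac{2rxx'-r^2(x^2+x'^2)}{2(1-r^2)}\Big).
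\]
It integrates to one against $\phi$ in either variable. So with $\xi,\xi'$ independent of density $\pi$,
\[
\E_0[\Lambda_\theta\Lambda_{\theta'}]=\Big(1+w^2\big(\E\mathcal K_r(\xi,\xi')-1\big)\Big)^N .
\]
We use that $\pi$ is even, that $\cosh v\le1+v^2e^{|v|}$, and then \eqref{eq:pitail} with $|r|\le a^{-3}$:
\[
\E\mathcal K_r(\xi,\xi')\le\frac{\E\cosh(2r\xi\xi')}{\sqrt{1-r^2}}\le\frac{1+4r^2\big(\E[\xi^2e^{|r|\xi^2}]\big)^2}{\sqrt{1-r^2}}\le1+Ca^4r^2 .
\]
By \eqref{eq:w}, $\E_0[\Lambda_\theta\Lambda_{\theta'}]\le\exp(C\kappa a^4dr^2)$. By \eqref{eq:sphere}, small overlaps contribute at most $1+o(1)$ to the first expression in \eqref{eq:second}, and at most $r_0(1+o(1))$ to the second.

Lemma~\ref{lem:second} now gives \eqref{eq:goal}. This proves Claim~\ref{cl:many}, and with it Theorem~\ref{thm:law}. \qed

\appendices
\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}
Averaging over $\mH$ and $n_\mT$ shows that the tail bound holds for every strategy. If $\PA\ge\alpha$, the conditional tail given $\acc$ is at most $2e^{-x}/\alpha$. So given $\acc$, the ratio $\|\hat u-u\|/\sqrt R$ is stochastically dominated by $1+\zeta+\zeta\sqrt{\ln(2/\alpha)+V}$, where $V$ is exponential with mean one. By Minkowski's inequality,
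\[
\sqrt{\MSE/R}\le1+2\zeta\sqrt{\ln(2e/\alpha)} .
\]
Squaring gives $\MSE/R\le1+8\zeta\ln(2e/\alpha)\le1+16\zeta\ln(e/\alpha)$. \qed

\section{Proof of Lemma~\ref{lem:conv}}\label{app:conv}
Observing $y$ is equivalent to observing the syndrome together with $\tilde u=G^+y=u+G^+n$. Translating the uniform law on the cube by $v$ moves it by at most $\|v\|_1/(2M)$ in TV. By (d), the law of $(n,\tilde u)$ is therefore within $o(1)$ of an \emph{ideal} law, in which the noise is $n^\circ$ and $\tilde u$ is uniform on the cube and independent of the noise. The same replacement of $\tilde u$ is valid in a fully honest network. By (a), the laws of $y$ under the attack and in a fully honest network are within $o(1)$ of each other. Hence $\PA\ge1-\epsilon-o(1)$.

Regard $W$ and $X$ as functions of the noise array. On acceptance, $\hat u-u=X-\hat X$, where $\hat X=\tilde u-\hat u-h(W)$. Set $\hat X=0$ on rejection. Let $X'$ be the projection of $\hat X$ onto the ball of radius $2\sqrt{R'}$ about the origin, and put
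\[
V=\|X-X'\|^2\,\one\{\|X\|\le2\sqrt{R'}\}.
\]
Then $V\le16R'$, and $V\le\|\hat u-u\|^2$ on acceptance. Therefore
\[
\MSE\ge\E[V\one_\acc]\ge\E^\circ V-o(R'),
\]
where $\E^\circ$ refers to the ideal law.

When $\|X\|>2\sqrt{R'}$, we have $\|X-X'\|^2\le4\|X\|^2$. So by (b), removing the indicator changes $\E^\circ V$ by $o(R')$. Under the ideal law, $X'$ is a function of $W$ and of randomness independent of the noise. By (b) and (c),
\[
\E^\circ\|X-X'\|^2\ge\E^\circ\|X\|^2-4\sqrt{R'}\;\E^\circ\|\E^\circ[X\mid W]\|=(1-o(1))R' .
\]
None of the error terms depends on the decoder. \qed

\section{Proof of Lemma~\ref{lem:order}}\label{app:order}
The average of the $k$ largest values is at least the overall average, so $\mu(m,k)\ge0$. For $s>0$, Jensen's inequality gives $e^{s\mu(m,k)}\le(m/k)e^{s^2/2}$. Optimizing over $s$ gives the upper bound.

For the second part, let $m>k$, and let $X_1\ge\dots\ge X_m$ be the ordered sample. Delete one point uniformly at random. If its rank is $j\le k$, the sum of the $k$ largest values falls by $X_j-X_{k+1}$. Otherwise the sum is unchanged. Given $X_{k+1}=x$, the $k$ larger points are, up to order, independent normals conditioned to exceed $x$. Hence
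\begin{equation}\label{eq:inc}
\mu(m,k)-\mu(m-1,k)=\frac{\E\,\ex(X_{k+1})}m,\qquad \ex(x)=\frac{\phi(x)}{\bar\Phi(x)}-x .
\end{equation}
We have $\ex(x)\le1/x$ for $x>0$, and $0\le\ex(x)\le1+\max(-x,0)$ for all $x$. If $m\ge2k$, at least half of the sample is at most $X_{k+1}$. Then $\max(-X_{k+1},0)^2\le\frac2m\sum_iX_i^2$, and so $\E\,\ex(X_{k+1})^2\le6$.

Fix $\eta\in(0,1)$, and put $s=\sqrt{2\ln(m/k)}$ and $x=(1-\eta)s$. When $m/k$ is large enough, $m\bar\Phi(x)\ge ke^{\eta s^2/2}\ge2k$. Chebyshev's inequality, applied to the number of points above $x$, gives $\Pr(X_{k+1}\le x)\le4e^{-\eta s^2/2}$. By the Cauchy--Schwarz inequality,
\[
\E\,\ex(X_{k+1})\le\frac1x+5e^{-\eta s^2/4}=\frac{1+o(1)}{(1-\eta)s},
\]
uniformly over $m>\ell$. Now sum \eqref{eq:inc} over $\ell<m\le N$, and use
\[
\sum_{m=\ell+1}^N\frac1{m\sqrt{2\ln(m/k)}}\le\int_\ell^N\frac{dv}{v\sqrt{2\ln(v/k)}}=\sqrt{2\ln(N/k)}-\sqrt{2\ln(\ell/k)} .
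\]
Since $\eta$ is arbitrary, the lemma follows. \qed

\section{Proof of Lemma~\ref{lem:second}}\label{app:second}
Let $\Lambda=\E_J\Lambda_J$ and $F=\E_JF_J$. Then $0\le F\le\Lambda$ and $\E_0F=\Pr(Y\in E_J)\to1$, so $\E_0|\Lambda-F|\to0$. The first condition in \eqref{eq:second} gives $\E_0(F-1)^2\to0$. Hence $\E_0|\Lambda-1|\to0$, which is the statement about TV.

By Bayes' rule, $\E\|\E[\Theta_J\mid Y]\|=\E_0\|\E_J[\Lambda_J\Theta_J]\|$. Splitting $\Lambda_J$ according to $E_J$ and applying the Cauchy--Schwarz inequality to each part bounds this by
\[
\big(\E_{J,J'}\E_0[F_JF_{J'}\ip{\Theta_J}{\Theta_{J'}}]\big)^{1/2}+\Pr(Y\notin E_J)^{1/2}.
\]
Both terms tend to zero. \qed

\end{document}
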